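# Approximating MIN UNCUT Within Any Constant Takes Linearly Many Levels of the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Goemans asked how large $k$ must be before the semidefinite relaxation of MAX CUT, strengthened by every valid inequality on $k$ vertices, reaches a guarantee that is NP-hard to achieve. We answer this question when a cut is charged for the weight it leaves uncut (MIN UNCUT). For every constant $C$ there are $\delta>0$ and arbitrarily large weighted $n$-vertex graphs on which the relaxation with $k=\delta n$ is off by a factor larger than $C$. The same holds for level $\delta n$ of the Lasserre hierarchy. To our knowledge, all earlier gaps at a linear level were below $3/2$.

For the usual MAX CUT objective, and for the Feige–Goemans hierarchy only, we show that every fixed ratio above $8/9$ requires $k=\Omega(n)$. This was known for ratios above $16/17$.

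## 1 Introduction

Let a graph on $n$ vertices have nonnegative edge weights $w_{ij}$. An assignment $x\in\{\pm1\}^n$ splits the total weight into

$$\mathrm{cut}(x)=\sum_{i<j}w_{ij}\frac{1-x_ix_j}{2}\qquad\text{and}\qquad \mathrm{uncut}(x)=\sum_{i<j}w_{ij}\frac{1+x_ix_j}{2}.$$

This gives two approximation problems.

1. **MAX CUT:** maximize $\mathrm{cut}(x)$. Semidefinite programming achieves a ratio of $0.878\ldots$ [12].
2. **MIN UNCUT:** minimize $\mathrm{uncut}(x)$. Semidefinite programming achieves a factor of $O(\sqrt{\log n})$ [1].

Feige and Goemans [11, Section 5] proposed adding to the semidefinite program all valid inequalities that involve at most $k$ vertices. They asked for the smallest $k$ at which the guarantee reaches a value that is NP-hard to achieve. By recent work of OpenAI, every fixed MAX CUT ratio above $0.878\ldots$ is such a value [23], and so is every constant factor for MIN UNCUT [24].

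Three kinds of lower bound on $k$ are available. The first starts from the instances of Khot and Vishnoi [19]. It gives large gaps, but only for $k=n^{o(1)}$ [18, 25, 5]. The second comes from NP-hardness reductions. These increase the size polynomially, so they can give only $k\ge n^c$, with $c$ depending on the guarantee.

The third applies gadgets to random linear equations [13, 26, 28]. It reaches $k=\Omega(n)$, even for the stronger Lasserre hierarchy, but its gaps are small. It gives $16/17$ for MAX CUT [14] and less than $3/2$ for MIN UNCUT [15, 22]. For MIN UNCUT, gadgets of the kind used there cannot exceed $2.55$ [15].

This left room for a constant-factor approximation of MIN UNCUT at level $n^{0.99}$. There was some reason to expect one. Unique games, the usual source of large gaps, are solved by sublinear levels [2, 6], and Arora, Barak and Steurer [2] asked whether cut problems have similar subexponential algorithms. Manurangsi and Trevisan [21] used the Lasserre hierarchy to approximate MIN UNCUT within $O(r)$ in time $\exp(n/2^{r^2})\,n^{O(1)}$.

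In this paper we show that no level $o(n)$ of the Lasserre hierarchy approximates MIN UNCUT within a constant. For every constant factor, the answer to the question of Feige and Goemans is thus linear in $n$, for infinitely many $n$. A separate and simpler construction shows that their hierarchy needs linear $k$ for every MAX CUT ratio above $8/9$. We do not settle the ratios between $0.878\ldots$ and $8/9$.

The main construction borrows several ideas. It uses folded long codes [7]. It replaces a direct product by a high-dimensional expander, as in [9]; see [16] for another use of such complexes in Lasserre lower bounds. Adding up random tables and reading short lists of labels off a gradient is an idea we recall from the vertex cover reduction in [24].

The new difficulty is that, in an instance of linear size, fixing even one coordinate of the product leaves a bounded and satisfiable subinstance. We therefore cannot decode after conditioning on most coordinates. Instead, one test prevents a cut from depending much on any single coordinate. An entropy inequality then shows that the decoded lists can be chosen without looking at the rest of the product.

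Section 2 states the results. Sections 3 and 4 treat MIN UNCUT, and Section 5 treats MAX CUT.

## 2 Formulations

### 2.1 Relaxations of Feige and Goemans

A solution of $(FG_k)$ consists of unit vectors $v_1,\dots,v_n$ with the following property. For every set $S$ of at most $k$ vertices, there is a distribution on $\{\pm1\}^S$ with $\mathbb E\,x_ix_j=v_i\cdot v_j$ for all $i,j\in S$. By duality, this is the same as imposing all valid linear inequalities on the inner products of $k$ vectors. In the objective, $x_ix_j$ is replaced by $v_i\cdot v_j$.

### 2.2 Relaxations of Lasserre

Call a function *$k$-local* if it is a sum of functions that each depend on at most $k$ variables. A *pseudo-expectation of level $k$* is a linear functional $\tilde{\mathbb E}$ on the $2k$-local functions such that $\tilde{\mathbb E}\,1=1$ and $\tilde{\mathbb E}\,\varphi^2\ge0$ for every real $k$-local $\varphi$. We use this definition for variables over any finite domains.

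An indicator function is its own square, so $\tilde{\mathbb E}$ induces a true distribution on any $k$ variables. A solution of $(LAS_k)$ is a pseudo-expectation of level $k$ on $\{\pm1\}^n$. It gives a solution of $(FG_k)$ with the same value, by taking $v_i\cdot v_j=\tilde{\mathbb E}\,x_ix_j$.

### 2.3 Results

**Theorem 1.** *For every $C$ there is $\delta>0$ such that, for infinitely many $n$, some weighted graph on $n$ vertices has a solution of $(LAS_{\lfloor\delta n\rfloor})$ with*
$$\min_x\mathrm{uncut}(x)>C\cdot\tilde{\mathbb E}\,\mathrm{uncut}.$$

Replace each edge by the clauses $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$. This gives the same statement for the minimum weight of unsatisfied clauses in a 2SAT formula.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, some unweighted graph on $n$ vertices has the following properties. Every cut contains at most a $2/3+\epsilon$ fraction of the edges. The value of $(FG_{\lfloor\delta n\rfloor})$ is at least a $3/4-\epsilon$ fraction of the edges.*

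Theorem 1 has a consequence for the local-global embedding problem studied in [8].

**Corollary.** *For every $\Delta$ there are $\delta>0$ and arbitrarily large semimetrics of negative type in which every $\delta$ fraction of the points embeds isometrically in $\ell_1$, while the whole space does not embed with distortion $\Delta$.*

*Proof.* Apply Theorem 1 with $C=2\Delta$. Take the points $\pm v_i$ with $d(u,v)=\|u-v\|^2/4$. The local distributions give the isometric embeddings.

Suppose that a nonnegative combination $d'$ of cut semimetrics satisfies $d\le d'\le\Delta d$. Draw cuts independently, with probabilities proportional to their coefficients. Let $x_i$ be the side of $v_i$ in the first cut that separates $v_i$ from $-v_i$.

For an edge $ij$, consider the first cut that decides $x_i$ or $x_j$. Such cuts have total coefficient at least $1$. This cut sets $x_i=-x_j$ unless it separates $v_i$ from $-v_j$ or $-v_i$ from $v_j$. Hence $\Pr[x_i=x_j]\le2\Delta(1+v_i\cdot v_j)/2$, contradicting Theorem 1. ∎

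## 3 Locally satisfiable systems

In this section and the next, *bounded* means bounded independently of the size of the instance.

### 3.1 A sparse substitute for a product

Two random variables $X,Y$ have *correlation at most $\lambda$* if $\mathrm{Var}\,\mathbb E[\varphi(X)\mid Y]\le\lambda^2\,\mathrm{Var}\,\varphi(X)$ for all $\varphi$. This condition is symmetric in $X$ and $Y$.

We use the existence of two-sided high-dimensional expanders ([20, 17]; see [9] for this form). For every $m$ and $\lambda_0>0$ there is an infinite family of pure simplicial complexes, of a fixed dimension at least $m-1$, with two properties.

- Each vertex lies in a bounded number of maximal faces.
- Take any face with at most $m-2$ vertices, possibly empty, and weight the edges of its link by the number of maximal faces containing them. The random walk on this graph has all nontrivial eigenvalues in $[-\lambda_0,\lambda_0]$.

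**Lemma 1.** *For every $m$ and $\lambda>0$ there are arbitrarily large multisets $\mathcal F$ of $m$-tuples, with each entry occurring in a bounded number of tuples, such that the following holds for a uniformly random $q\in\mathcal F$. For all disjoint $S,T,U\subseteq[m]$, conditioned on any value of $q_S$, the correlation of $q_T$ and $q_U$ is at most $\lambda$.*

*Proof.* Take $\lambda_0=\lambda/m$. For each maximal face, put in $\mathcal F$ all ordered $m$-tuples of distinct vertices of that face. When $T$ and $U$ are singletons, the eigenvalue bound gives correlation at most $\lambda_0$.

Now take a function $\varphi$ of one coordinate, and reveal the coordinates in $U$ one at a time. Each martingale increment has variance at most $\lambda_0^2\,\mathrm{Var}\,\varphi$. So one coordinate has correlation at most $\sqrt{|U|}\lambda_0$ with $q_U$, under any conditioning on other coordinates. Repeat the argument with a function of $q_U$, revealing the coordinates in $T$. This gives $\sqrt{|T||U|}\lambda_0\le\lambda$. ∎

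From now on, the members $F=(q_1,\dots,q_m)$ of $\mathcal F$ are called *faces*, and their entries are called *questions*.

### 3.2 The system

Let $m=BR$, and split the *positions* $1,\dots,m$ into blocks $J_1,\dots,J_B$ of size $R$. The *variables of a face* $F$ are the $B$ pairs $a_i(F)=(i,q_{J_i})$. Different faces may share variables. We put one satisfiable constraint on the variables of each face.

Suppose each variable is given a list of values. Call a face *spoiled* if some assignment satisfying its constraint uses listed values for two of its variables.

**Lemma 2.** *Fix integers $B\ge2$ and $R,L\ge1$, and $\zeta\in(0,1)$. For every sufficiently small $\lambda$ there are $\delta_0>0$, arbitrarily large $\mathcal F$ as in Lemma 1, and constraints over bounded domains, such that:*

*(a) any choice of lists of size at most $L$ spoils at most $\zeta|\mathcal F|$ faces;*

*(b) there is a pseudo-expectation of level at least $\delta_0|\mathcal F|$ under which every constraint holds with probability $1$.*

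*Proof.* The system is an expander code [27] with random shifts. Let $\kappa=\zeta/(4BL)$ and $\lambda\le\kappa/(2B^2)$. Repeat each face $\lceil1/\kappa\rceil$ times, which does not change the distribution of $q$. The number $\deg a$ of faces containing a variable $a$ then lies between $1/\kappa$ and a bounded number $D$.

Let $p\ge D$ be a large fixed prime. The domain of $a$ is a Reed–Solomon code over $\mathbb F_p$ of dimension $\lceil\kappa\deg a\rceil$. A codeword $\omega_a$ has one coordinate $\omega_a(F)$ for each face $F$ containing $a$. Any $\lceil\kappa\deg a\rceil$ coordinates are linearly independent functionals on the code. Choose $b_{F,i}\in\mathbb F_p$ independently and uniformly. The constraint of $F$ is

$$\omega_{a_1(F)}(F)+b_{F,1}=\dots=\omega_{a_B(F)}(F)+b_{F,B}.$$

(a) It suffices to consider lists given as $L$-tuples. There are at most $p^{2\kappa BL|\mathcal F|}=p^{\zeta|\mathcal F|/2}$ choices. For a fixed choice, the faces are spoiled independently, each with probability at most $B^2L^2/p$. So (a) fails with probability at most

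$$p^{\zeta|\mathcal F|/2}\,2^{|\mathcal F|}\,(B^2L^2/p)^{\zeta|\mathcal F|},$$

which is less than $1$ for large $p$. Fix shifts $b$ for which (a) holds.

(b) We follow the method of [13, 26, 28]. A *combination* is an array $y=(y_{F,i})$ over $\mathbb F_p$ with $\sum_iy_{F,i}=0$ for every $F$. Let $|y|$ be the number of faces on which it is nonzero. It defines the linear form

$$\partial y:\ \omega\mapsto\sum_{F,i}y_{F,i}\,\omega_{a_i(F)}(F).$$

For a linear form $\alpha$, let $|\alpha|$ be the number of variables on which it depends. We claim that

$$|y|\le\frac{\kappa|\mathcal F|}{2B^2D}\quad\Longrightarrow\quad|y|\le D\,|\partial y|.\tag{1}$$

Let $U$ be the set of variables that receive a nonzero coefficient. Put $\mathrm{vol}\,U=\sum_{a\in U}\deg a$ and $\mu=\mathrm{vol}\,U/|\mathcal F|$, so that $\mu\le\kappa/(2B)$. Let $\mu_i$ be the part of $\mu$ that comes from block $i$. Each face counted by $|y|$ has at least two variables in $U$. By Lemma 1,

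$$|y|\le|\mathcal F|\sum_{i<i'}\bigl(\mu_i\mu_{i'}+\lambda\sqrt{\mu_i\mu_{i'}}\bigr)\le\frac{\mu+\lambda B}{2}\,\mathrm{vol}\,U\le\frac{\kappa}{2B}\,\mathrm{vol}\,U.$$

Let $U_0\subseteq U$ consist of the variables on which $\partial y$ does not depend. Each $a\in U_0$ receives more than $\kappa\deg a$ nonzero coefficients. Thus $\kappa\,\mathrm{vol}\,U_0\le B|y|\le\kappa\,\mathrm{vol}\,U/2$. It follows that $D|\partial y|\ge\mathrm{vol}\,U/2\ge|y|$, which proves (1).

Let $\nu=\lfloor\kappa|\mathcal F|/(12B^2D^2)\rfloor$, and call $y$ *short* if $|y|\le2D\nu$. Write $e_p(z)=\exp(2\pi\sqrt{-1}\,z/p)$. For $|\alpha|\le2\nu$, define

$$\tilde{\mathbb E}\,e_p(\alpha)=\begin{cases}e_p(-y\cdot b)&\text{if }\alpha=\partial y\text{ for a short }y,\\0&\text{otherwise.}\end{cases}$$

The short $y$ is unique, by (1) applied to a difference. These characters form a basis of the $2\nu$-local functions, and $\tilde{\mathbb E}$ commutes with complex conjugation.

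For forms with $|\alpha|,|\alpha'|\le\nu$, write $\alpha\sim\alpha'$ if $\alpha-\alpha'=\partial y$ for a short $y$. By (1) applied to a sum, this is an equivalence relation, and the corresponding combinations add. So the matrix $\bigl(\tilde{\mathbb E}\,e_p(\alpha-\alpha')\bigr)$ is block diagonal, with positive semidefinite blocks of rank one. Hence $\tilde{\mathbb E}$ is a pseudo-expectation of level $\nu$.

Finally, $\tilde{\mathbb E}\,e_p(\partial y+y\cdot b)=1$ for every $y$ supported on one face. So the constraint of that face holds with probability $1$. ∎

## 4 The instance for MIN UNCUT

Fix $K\ge1$. We build a graph on which the relaxation has value at most $12$ and every cut leaves weight more than $K$ uncut. Taking $K\ge12C$ proves Theorem 1.

We first explain why such a gap is possible. Each question carries a random table, and a typical vertex is the sign of a sum of $m$ table entries. An assignment satisfying the system would give a cheap cut, by evaluating every vertex at that assignment.

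Without such an assignment, a cut could pick one of the $m$ questions and use an assignment that works near it. To prevent this, we let each table fade continuously to zero, at which point its question is forgotten. The cut must then change its choice in response to a very small change in the sum. The third test below makes this expensive.

### 4.1 Construction

Set

$$t=\frac1{64K^2},\qquad\beta=\frac1{32K},\qquad B=\Bigl\lceil\frac9{t\beta^2}\Bigr\rceil,\qquad\theta=\frac{\beta^2}{9B},\qquad\zeta=\frac t{32}.$$

Choose $\eta\in(0,\theta)$ so small that

$$\frac{27}{t^2\ln(\theta/\eta)}\le\frac{t\beta^2}{288},\tag{2}$$

and put $L=\lceil1/(t\eta)\rceil$. Next take $R$ large, and put $m=BR$ and $\sigma=m^{-1/4}$. Finally take a system from Lemma 2 with $\lambda\le1/m$.

The notation $o(1)$ refers to $R\to\infty$ with $K$ fixed. All such terms are uniform in $\mathcal F$ and in the sizes of the domains.

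**Labels.** Let $k\in J_i$ be a position and $q$ a question. The pair $(k,q)$ *sees* all variables of block $i$ that have $q$ in position $k$. A *label* of $(k,q)$ is an assignment to the variables it sees.

For a face $F$, let $W_F$ be the set of variables seen by $(1,q_1),\dots,(m,q_m)$. This set has bounded size. Let $\Omega_F$ be the set of assignments to $W_F$ that satisfy the constraint of $F$. We write $\omega[k]$ for the label that an assignment $\omega$ gives to $(k,q_k)$. For $k\in J_i$, this label includes the value of $a_i(F)$.

**Random sums.** Choose $F\in\mathcal F$ uniformly. For each position $k$, independently choose:

- an *amplitude* $r_k$, equal to $0$ with probability $1/2$ and otherwise uniform in $[0,1]$;
- a *table* $s_k$, with an independent standard Gaussian entry for each label of $(k,q_k)$.

Put $\xi_k=(q_k,r_k,s_k)$ and

$$G(\omega)=\frac1{\sqrt m}\sum_kr_k\,s_k(\omega[k]),\qquad w(\omega)=1+\frac1m\sum_ks_k(\omega[k])^4.$$

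Form $r'$ by redrawing each amplitude independently with probability $t$. Put $s'=\sqrt{1-t}\,s+\sqrt t\,\bar s$, where $\bar s$ is an independent copy of $s$. Let $G'$ be the sum defined by $F,r',s'$. Let $\Gamma$ be an independent standard Gaussian vector indexed by $\Omega_F$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2)$.

**Unknowns.** There are two kinds of $\pm1$ unknowns.

- There is an unknown $x(\psi)$ for every $\pm1$-valued function $\psi$ of the full assignment that depends only on some $W_F$. A function that arises from several faces has a single unknown.
- There is an unknown $x_F(\psi)$ for every face $F$ and every $\psi:\Omega_F\to\{\pm1\}$.

We keep one unknown from each pair $\{\psi,-\psi\}$ and regard the other as its negation.

**Equations.** There are three tests, in which $\operatorname{sgn}0=1$.

1. With weight $1/\sigma$, require $x(\operatorname{sgn}G)=x_F(\operatorname{sgn}(G+\sigma\Gamma))$.
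2. With weight $1/\sqrt t$, require $x(\operatorname{sgn}G)=x(\operatorname{sgn}G')$.
3. For every $\omega\in\Omega_F$, with weight $\phi_\sigma(G(\omega))\,w(\omega)$, require $x_F(\psi)=x_F(\psi^\omega)$. Here $\psi=\operatorname{sgn}(G+\sigma\Gamma)$, and $\psi^\omega$ is $\psi$ with its value at $\omega$ negated.

The final weight of an equation is its expected weight over all the random choices, including $F$. Each face contributes a bounded number of unknowns and equations.

Every equation says that two unknowns are equal or opposite. Replace it by a path of length two or three, respectively, through new vertices. Give each edge of the path the weight of the equation. The minimum uncut weight of the resulting graph equals the minimum weight of violated equations. The graph has $n=\Theta(|\mathcal F|)$ vertices.

### 4.2 The value of the relaxation

Given an assignment $\omega$, set each retained unknown to $\psi(\omega)$. If it belongs to a face whose constraint $\omega$ violates, set it to $1$. Let the signs alternate along each path, so that only its last edge can be uncut.

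Each vertex is now a function of a bounded number of variables. So Lemma 2(b) gives a solution of $(LAS_{\lfloor\delta n\rfloor})$ for some fixed $\delta>0$. Its distribution on $W_F$ is supported on $\Omega_F$. It therefore suffices to bound the cost of the tests for a fixed $F$ and a fixed $\omega\in\Omega_F$.

Given $r$, the number $G(\omega)$ is a centered Gaussian of variance $v=\|r\|^2/m$. Since $\mathbb E\,r_k^2=1/6$, Hoeffding's inequality gives $v\ge1/12$ except with probability $e^{-m/72}$. The exceptional event contributes $o(1)$ to each test.

For centered jointly Gaussian $X,Y$, the probability of different signs is the angle between them divided by $\pi$. This is at most $\|X-Y\|_2/\|X\|_2$. So Test 1 costs at most $\sqrt{12}+o(1)$. Also $\mathbb E(G(\omega)-G'(\omega))^2\le2t/3$, so Test 2 costs at most $\sqrt8+o(1)$.

In Test 3, only the equation indexed by $\omega$ itself is violated. Given $r$, weighting the law of $s$ by $\phi_\sigma(G(\omega))$ produces a centered Gaussian law whose covariance is at most the identity. Its coordinates have fourth moments at most $3$. So the cost is at most

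$$4\,\mathbb E\,\phi_\sigma(G(\omega))=4\,\mathbb E\,\bigl(2\pi(v+\sigma^2)\bigr)^{-1/2}\le4\sqrt{6/\pi}+o(1).$$

The total is less than $11.83+o(1)$, which is at most $12$ for large $R$.

### 4.3 The true optimum

Suppose that some values of the unknowns violate weight at most $K$. We derive a contradiction. Define

$$h=\begin{cases}x(\operatorname{sgn}G)&\text{if }r\ne0,\\0&\text{if }r=0,\end{cases}\qquad\qquad f=\mathbb E_\Gamma\,x_F(\operatorname{sgn}(G+\sigma\Gamma)).$$

The function $h$ depends only on $\xi=(\xi_1,\dots,\xi_m)$, and it is odd in $s$ almost everywhere. Let $h_k$ and $f_k$ be obtained from $h$ and $f$ by setting $r_k=0$. Then $h_k$ does not depend on $\xi_k$ at all, because equal functions share an unknown.

The function $f$ is smooth in the numbers $G(\omega)$, $\omega\in\Omega_F$. Its partial derivatives satisfy

$$|\partial_\omega f|\le2\,\phi_\sigma(G(\omega))\Pr_\Gamma[x_F(\psi)\ne x_F(\psi^\omega)].$$

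Put $N=\sum_{\omega\in\Omega_F}w(\omega)\,|\partial_\omega f|$.

Let $A$ be the operator that averages over $r'$ given $r$, and let $T$ be the operator that averages over $s'$ given $s$. Both preserve expectations and leave $F$ fixed. For large $R$, the three tests give

$$\mathbb E|h-f|\le2K\sigma+2^{-m}=o(1),\qquad\mathbb E[h\cdot TAh]\ge1-2K\sqrt t-2^{1-m}\ge\tfrac12,\qquad\mathbb EN\le2K.\tag{3}$$

Gradients below are taken with respect to the table entries. Gaussian integration by parts gives $\nabla T\varphi=\sqrt{(1-t)/t}\;\mathbb E_{\bar s}[\varphi(s')\bar s]$. By Bessel's inequality, at every point,

$$\|\nabla T\varphi\|^2\le T(\varphi^2)/t.\tag{4}$$

We study the vectors

$$V=\nabla TAh\qquad\text{and}\qquad V^k=\nabla TAh_k.$$

Their squared norms are at most $1/t$. The coordinates of $V^k$ outside table $k$ do not depend on $\xi_k$. Since $TAh$ is odd in $s$, the Gaussian Poincaré inequality and (3) give

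$$\mathbb E\|V\|^2\ge\mathbb E(TAh)^2\ge\tfrac14.\tag{5}$$

We first show that no single position has much effect on $V$.

**Lemma 3.** *Let $d_k=\|V-V^k\|$. Then $\sum_kd_k^2\le2/t^2$ at every point, and $\sum_k\mathbb E\,d_k^4=o(1)$.*

*Proof.* Let $c_k=A(h-h_k)$. Let $E_k$ be the event that amplitude $k$ is redrawn in forming $r'$ and comes out $0$. These events are independent, each has probability $t/2$, and $Ah_k=\mathbb E[h(r')\mid E_k]$. Bessel's inequality for their centered indicators gives $\sum_kc_k^2\le2/t$. By (4), $d_k^2\le T(c_k^2)/t$, which proves the first claim.

Since $|s_k(\omega[k])|\le m^{1/4}w(\omega)$, we have $|\partial f/\partial r_k|\le\sigma N$. So $|f-f_k|$ is at most $\sigma$ times the average of $N$ over a uniform $r_k\in[0,1]$. In forming $r'$, amplitude $k$ is redrawn uniformly from $[0,1]$ with probability $t/2$. Therefore

$$A|f-f_k|\le(2\sigma/t)\,AN.$$

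In the same way, the event $E_k$ gives $A|f_k-h_k|\le(2/t)\,A|f-h|$. Hence, simultaneously for all $k$,

$$|c_k|\le Z:=\frac3t\,A\bigl(\sigma N+|h-f|\bigr).$$

By (3), $\mathbb EZ=o(1)$. Since $|c_k|\le2$, we get $\max_kd_k^2\le2\,TZ/t$. Thus $\sum_k\mathbb E\,d_k^4\le4\,\mathbb EZ/t^3=o(1)$. ∎

The coordinates of $V$ are pairs $(j,\ell)$, where $\ell$ is a label of $(j,q_j)$. For a block $i$ and a value $z$ of the variable $a_i(F)$, let

$$g_{iz}=\Bigl(\sum_{j\in J_i}\ \sum_{\ell\text{ gives }a_i(F)\text{ the value }z}V(j,\ell)^2\Bigr)^{1/2}.$$

Then $\sum_{i,z}g_{iz}^2=\|V\|^2\le1/t$. Call $z$ *listed* for block $i$ if

$$\mathbb E[g_{iz}^2\mid\xi_{J_i}]\ge\eta.$$

Each list has at most $L$ values and depends only on $\xi_{J_i}$. Let $H$ be the sum of $g_{iz}^2$ over all unlisted pairs $(i,z)$ with $g_{iz}^2>\theta$.

The next lemma is a form of the logarithmic Sobolev inequality for functions with small increments. It is close in spirit to hypercontractivity on high-dimensional expanders [4].

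**Lemma 4.** *For large $R$, we have $\mathbb EH\le27/(t^2\ln(\theta/\eta))$.*

*Proof.* Let $\Phi(u)=(u+\eta)\ln(1+u/\eta)-u$ for $u\ge0$. This function is convex. The inequality $\ln y\le y-1$ gives

$$\Phi(u')-\Phi(u)-\Phi'(u)(u'-u)\le\frac{(u'-u)^2}{u+\eta}.\tag{6}$$

Fix a block $i$. Condition on $\xi_{J_i}$, which determines the domain of $a_i(F)$, and fix a value $z$ in that domain. Write $g=g_{iz}$. Reveal the remaining $\xi_k$ one at a time.

Consider the step at which $\xi_S$ is known and $\xi_k$ is revealed. Define $g^k$ from $V^k$ as $g$ was defined from $V$. It does not depend on $\xi_k$. Put

$$M=\mathbb E[g^2\mid\xi_S],\qquad M'=\mathbb E[g^2\mid\xi_S,\xi_k],$$
$$Y=\mathbb E[(g^k)^2\mid\xi_S],\qquad Y'=\mathbb E[(g^k)^2\mid\xi_S,\xi_k],$$
$$\tau^2=\mathbb E[(g-g^k)^2\mid\xi_S,\xi_k].$$

Convexity gives $\Phi(M)\ge\Phi(Y)+\Phi'(Y)(M-Y)$, and we have $\mathbb E[M'\mid\xi_S]=M$. So by (6),

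$$\mathbb E\,\Phi(M')-\mathbb E\,\Phi(M)\le\mathbb E\,\frac{(M'-Y)^2}{Y+\eta}.$$

By Minkowski's inequality $|\sqrt{M'}-\sqrt{Y'}|\le\tau$, so $|M'-Y'|\le2\tau\sqrt{Y'}+\tau^2$. It follows that

$$(M'-Y)^2\le12\tau^2Y'+3\tau^4+3(Y'-Y)^2\le12\tau^2Y+9\tau^4+9(Y'-Y)^2.$$

Next we bound $Y'-Y$. Let $U$ be the set of positions outside $S\cup\{k\}$. Given $\xi_S$, average $(g^k)^2$ over the amplitudes and tables in $U$. The result is a function of $q_U$, whose mean is $Y$ and whose conditional mean given $q_k$ is $Y'$. By Lemma 1, $\mathbb E(Y'-Y)^2\le\lambda^2\,\mathbb E(g^k)^4$. Altogether,

$$\mathbb E\,\Phi(M')-\mathbb E\,\Phi(M)\le12\,\mathbb E\,\tau^2+\frac9\eta\Bigl(\mathbb E\,\tau^4+\lambda^2\,\mathbb E(g^k)^4\Bigr).\tag{7}$$

By Jensen's inequality, $\mathbb E\,\tau^4\le\mathbb E(g-g^k)^4$. The pairs $(i,z)$ use disjoint sets of coordinates. So for each $k$,

$$\sum_{i,z}(g_{iz}-g^k_{iz})^2\le d_k^2,\qquad\sum_{i,z}(g_{iz}-g^k_{iz})^4\le d_k^4,\qquad\sum_{i,z}(g^k_{iz})^4\le t^{-2}.$$

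Sum (7) over all steps and values, average over the conditioning, and sum over blocks. Write $M_{iz}=\mathbb E[g_{iz}^2\mid\xi_{J_i}]$. Lemma 3 and $\lambda\le1/m$ give, for large $R$,

$$\mathbb E\sum_{i,z}\bigl(\Phi(g_{iz}^2)-\Phi(M_{iz})\bigr)\le\frac{24}{t^2}+\frac9\eta\Bigl(o(1)+\frac{m\lambda^2}{t^2}\Bigr)\le\frac{25}{t^2}.$$

Each term on the left has nonnegative conditional mean given $\xi_{J_i}$. So the bound still holds when we keep only the unlisted pairs. For these, $\Phi(M_{iz})\le M_{iz}^2/(2\eta)\le M_{iz}/2$. Also $u\ln(1+u/\eta)\le\Phi(u)+u$. Hence

$$\mathbb E\sum_{\text{unlisted }(i,z)}g_{iz}^2\ln(1+g_{iz}^2/\eta)\le\frac{25}{t^2}+\frac3{2t}\le\frac{27}{t^2}.$$

The left side is at least $\ln(\theta/\eta)\,\mathbb EH$. ∎

We can now show that $V$ usually has little overlap with every assignment in $\Omega_F$. Define

$$\|V\|_F=\max_{\omega\in\Omega_F}\frac1{\sqrt m}\sum_j|V(j,\omega[j])|.$$

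**Lemma 5.** $\Pr[\,\|V\|_F>\beta\,]\le t/16$.

*Proof.* Draw amplitudes and tables in advance, independently for each variable of the system. This gives every variable a list of size at most $L$. For each fixed face, these lists have the same joint law as the lists defined above. So by Lemma 2(a), the face $F$ is spoiled with probability at most $\zeta=t/32$. By Lemma 4, (2) and Markov's inequality, $\Pr[H>\beta^2/9]\le t/32$.

Suppose that neither event occurs. Let $\omega\in\Omega_F$ give the values $z_1,\dots,z_B$ to the variables of $F$. By the Cauchy–Schwarz inequality within each block,

$$\frac1{\sqrt m}\sum_j|V(j,\omega[j])|\le\frac1{\sqrt B}\sum_ig_{iz_i}.$$

We split the right side into three parts.

- At most one $z_i$ is listed. It contributes at most $1/\sqrt{Bt}\le\beta/3$.
- The unlisted terms with $g_{iz_i}^2\le\theta$ contribute at most $\sqrt{B\theta}=\beta/3$.
- The remaining terms contribute at most $\sqrt H\le\beta/3$, by the Cauchy–Schwarz inequality. ∎

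To finish, write $V=\nabla TAf+\nabla TA(h-f)$. By (3) and (4),

$$\mathbb E\,\langle V,\nabla TA(h-f)\rangle\le t^{-1}\bigl(2\,\mathbb E|h-f|\bigr)^{1/2}=o(1).$$

For any fixed vector $X$ with the same coordinates as $V$, the chain rule gives

$$\langle X,\nabla f\rangle=\sum_{\omega\in\Omega_F}\partial_\omega f\cdot\frac1{\sqrt m}\sum_jr_jX(j,\omega[j])\le N\,\|X\|_F.$$

The operators $T$ and $A$ leave $F$ fixed, and $\nabla TAf=\sqrt{1-t}\;TA\nabla f$. So $\langle V,\nabla TAf\rangle\le\|V\|_F\cdot TAN$ at every point. By (4), this inner product is also at most $1/t$. Lemma 5 and (3) now give

$$\mathbb E\|V\|^2\le2K\beta+\frac1t\cdot\frac t{16}+o(1)=\frac18+o(1).$$

For large $R$ this contradicts (5). Theorem 1 is proved. ∎

## 5 The instance for MAX CUT

We now prove Theorem 2. The instance is the shift graph of a sparse random digraph. As in [3], we use the fact that small subgraphs of a random graph are nearly forests.

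**The digraph.** Fix a large integer $d$ and put $\gamma=d^{-2}$. Take $d$ independent random permutations of $N$ nodes. For each permutation $\pi$ and node $a$, draw an arc $a\to\pi(a)$. Call a node *bad* if it lies in a set of at most $2/\gamma$ nodes that spans at least as many arcs as nodes.

For some $\delta_1>0$ and all large $N$, the following hold together with positive probability.

1. For all sets $X,Y$, the number of arcs from $X$ to $Y$ is within $\sqrt d\,N$ of $d|X||Y|/N$.
2. Every set of $s\le\delta_1N$ nodes spans at most $(1+\gamma/2)s$ arcs.
3. The number of bad nodes is bounded independently of $N$.

Indeed, by Hoeffding's inequality for sampling without replacement, property 1 fails with probability at most $4^N\cdot2e^{-2N}$. The expected number of $s$-sets spanning at least $s'\ge s$ arcs is at most

$$\binom Ns\binom{ds}{s'}\Bigl(\frac sN\Bigr)^{s'}\le\Bigl(\frac{eN}s\Bigr)^s\Bigl(\frac{eds}N\Bigr)^{s'}.$$

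For $s'\ge(1+\gamma/2)s$ and $s\le\delta_1N$, this is at most $5^{-s}$ if $\delta_1$ is small. So property 2 fails with probability at most $1/4$. For $s'=s$ the bound is $(e^2d)^s$, and Markov's inequality gives property 3 with probability at least $3/4$.

**The graph.** Its vertices are the $dN$ arcs. At each node, join every entering arc to every leaving arc. Then delete the boundedly many edges created at bad nodes. The result is a simple graph, and the deletion changes all fractions below by $O(1/N)$. Adding isolated vertices covers all large $n$.

**The true optimum.** Give the arcs values $x_{ab}=\pm1$. Let $i_b$ and $o_b$ be the averages over the arcs entering and leaving $b$, and put $y_b=(o_b-i_b)/2$. The fraction of edges cut is

$$\tfrac12(1-\mathbb E_b\,i_bo_b)\le\tfrac12(1+\mathbb E\,y^2).$$

Moreover,

$$\mathbb E\,y^2=\tfrac12\,\mathbb E_{a\to b}\,x_{ab}(y_a-y_b)\le\tfrac12\,\mathbb E_{a\to b}|y_a-y_b|.$$

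Apply property 1 to the level sets of $y$. It shows that replacing the arc by an independent pair of nodes changes $\mathbb E|y_a-y_b|$ by at most $4/\sqrt d$. If $Q$ is the quantile function of $y$, an independent pair satisfies

$$\tfrac12\,\mathbb E|y_a-y_b|=\int_0^1Q(u)(2u-1)\,du\le\tfrac12\,\mathbb E\,y^2+\tfrac16.$$

Hence $\mathbb E\,y^2\le1/3+4/\sqrt d$. So the fraction cut is at most $2/3+2/\sqrt d$.

**The value of the relaxation.** Take orthonormal vectors $e_a$ for the good nodes, and put $e_a=0$ for the bad ones. Give the arc $a\to b$ the vector

$$\sqrt{(1-1/d)/2}\,(e_a-e_b),$$

completed to a unit vector in a direction of its own. The ends of every edge have inner product $-(1-1/d)/2$. So the value is a $3/4-1/(4d)$ fraction of the edges.

Let $S$ be a set of at most $\delta_1N/2$ arcs, and let $U$ be the set of their good endpoints. Every nonempty $U'\subseteq U$ spans at most $(|U'|-1)/(1-\gamma)$ arcs. For $|U'|\le2/\gamma$ this holds because the nodes are good, and for larger sets it follows from property 2.

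Edmonds [10] showed that the forest polytope consists of the nonnegative vectors that put weight at most $|U'|-1$ inside every nonempty $U'$. So, ignoring directions, there is a random forest on $U$ that contains each arc inside $U$ with probability $1-\gamma$.

Properly two-color this forest and choose one color class at random. Remove from it every node that is the tail of an arc inside $U$ missing from the forest. The resulting set $I$ spans no arc, and it contains each node of $U$ with probability at least $(1-d\gamma)/2$. Discard nodes independently so that this probability is exactly $(1-1/d)/2$.

Give the nodes independent uniform signs $z_a$. For an arc $a\to b$ in $S$, set $x_{ab}=z_a$ if $a\in I$ and $x_{ab}=-z_b$ if $b\in I$. Otherwise give it a fresh uniform sign. Two distinct arcs are correlated only through a common endpoint in $I$, so their correlation equals the inner product of their vectors.

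The vectors are therefore feasible for $(FG_k)$ with $k=\lfloor\delta_1N/2\rfloor$. Taking $d$ large proves Theorem 2. ∎

## 6 Discussion

Theorem 2 also applies to the other two problems of [11]. Take the vector representing **true** to be orthogonal to all the others. This is feasible because the local distributions above are symmetric under negation. Orienting each edge both ways gives the ratio $8/9$ for MAX DICUT. Replacing each edge by two clauses gives $(1+2/3)/(1+3/4)=20/21$ for MAX 2SAT.

| | CUT | DICUT | 2SAT | UNCUT |
|---|---|---|---|---|
| Gadgets, for $(LAS_{\delta n})$ | $16/17$ | $12/13$ | $21/22$ | about $1.49$ |
| This paper, for $(FG_{\delta n})$ | $8/9$ | $8/9$ | $20/21$ | unbounded |
| This paper, for $(LAS_{\delta n})$ | – | – | – | unbounded |

Table 1: Integrality gaps approached by instances at level $\delta n$, as $\delta\to0$.

We close with what these results leave open.

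1. Does every MAX CUT ratio above $0.878\ldots$ require linear $k$? Theorem 1 does not help here, since the uncut weight is a tiny fraction of the total. The local distributions in Section 5 need not agree on overlaps, so Theorem 2 makes no claim about the Lasserre hierarchy.

2. How must $\delta$ depend on $C$ in Theorem 1? Our $\delta$ is extremely small. The algorithm of [21] suggests that the best possible dependence is $2^{-\Theta(C^2)}$.

3. Theorem 1 is unconditional, but it concerns only hierarchies. Does every constant-factor approximation of MIN UNCUT need time $2^{\Omega(n)}$ under a standard hypothesis? Section 4 would apply to a computationally hard family of systems on these complexes, whose negative instances satisfy Lemma 2(a). We do not know how to obtain such a family at linear size.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC 2005.

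[2] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.

[3] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing* 2, 2006.

[4] M. Bafna, M. Hopkins, T. Kaufman and S. Lovett; and, independently, T. Gur, N. Lifshitz and S. Liu. Hypercontractivity on high dimensional expanders. STOC 2022.

[5] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. FOCS 2012. arXiv:1111.0405.

[6] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011. arXiv:1104.4680.

[7] M. Bellare, O. Goldreich and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27, 1998.

[8] M. Charikar, K. Makarychev and Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.* 39, 2010.

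[9] I. Dinur and T. Kaufman. High dimensional expanders imply agreement expanders. FOCS 2017.

[10] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming* 1, 1971.

[11] U. Feige and M. Goemans. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. ISTCS 1995.

[12] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259, 2001.

[14] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[15] J. Håstad, S. Huang, R. Manokaran, R. O'Donnell and J. Wright. Improved NP-inapproximability for 2-variable linear equations. *Theory of Computing* 13, 2017.

[16] M. Hopkins and T.-C. Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. FOCS 2022.

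[17] T. Kaufman and I. Oppenheim. Construction of new local spectral high dimensional expanders. STOC 2018.

[18] S. Khot and R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. FOCS 2009.

[19] S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. FOCS 2005.

[20] A. Lubotzky, B. Samuels and U. Vishne. Explicit constructions of Ramanujan complexes of type $\tilde A_d$. *European J. Combinatorics* 26, 2005.

[21] P. Manurangsi and L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut. APPROX 2018.

[22] B. Martinsson. On the NP-hardness approximation curve for Max-2Lin(2). APPROX 2024.

[23] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.

[24] OpenAI. Companion preprints to [23] on constant-factor hardness of Min-UnCut and factor-two hardness of Vertex Cover, 2026. Cited from memory; no proof here depends on them.

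[25] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. FOCS 2009.

[26] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.

[27] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Information Theory* 42, 1996.

[28] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC 2009.
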